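\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Overhearing Relays Attain the Cut-Set Bound in Cache-Aided Relay Networks with Cacheless Users and Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $N$ files broadcasts to $K_1\ge2$ cache-aided relays, each relay broadcasts to its own $K_2$ users, and all links operate concurrently. We add one assumption to this model: every relay overhears all the other relays. For users without caches and $N\ge K_1K_2$, we determine the optimal transmission delay and the whole region of link loads, for every relay cache size. The characterization is exact when the relays encode each file separately, and it holds for unrestricted codes as $N\to\infty$. In both cases a cut-set bound is tight. In particular, a quarter of the library at each relay gives the same delay as the full library, however many relays there are, and less than $(N-K_2)/4$ files never does. The scheme stores Reed--Solomon symbols and delivers files by repeated polynomial division, which lets one cached symbol cancel interference many times. Under the same assumptions we also find the least server load that keeps the relay load minimal when the cache sizes are unequal. If the users have caches, a quarter of the library still suffices to match the Maddah-Ali--Niesen delay of a relay holding the full library.
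\end{abstract}

\section{Introduction}
Coded caching \cite{MAN,Dec} fills local memories before the demands are known, so that one transmission can later serve receivers that want different files. For a single shared link, the best rate under uncoded placement is known \cite{WTP,YMA1}. For unrestricted codes, the best published general bounds differ by a factor of about two, and they meet for large libraries only in part of the memory range \cite{YMA2}.

Karamchandani \emph{et al.} \cite{KNMD} introduced the two-layer network with caches at relays and users, and approximated its load region within multiplicative and additive constants. Improved schemes and some optimal points appear in \cite{Zhang,KWC,PRR}. Wang, Wu, Cao and Chen \cite{Wang} let the two layers transmit concurrently and measured the resulting delay. Their schemes are optimal within a constant factor. They also found that relay memory saturates: caches of $(K_1-1)N/K_1$ files already give the delay of relays that store all $N$ files. With two relays and decentralized placement, $0.382N$ files suffice. This raises two questions. What is the optimal delay, and at what cache size does it stop decreasing?

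Concurrent transmission offers a resource that these works do not use. A relay broadcasts to its users while the other relays are still decoding. If they can hear it, they obtain side information at no cost in transmission time. Overhearing is a familiar tool in wireless network coding \cite{COPE} and in multiple access with cribbing \cite{WvM}. The closest caching models known to us are device-to-device caching \cite{JCM} and fog networks with a sidelink between base stations \cite{WTJC}. In those models, every transmission from one cache to another is charged to a link that exists for that purpose. Here the relays also learn from signals that must be sent to the users anyway.

In this paper we answer both questions for the network of \cite{Wang} with overhearing relays and cacheless users. Our contributions are as follows.
\begin{itemize}
\item We characterize the load region and the optimal delay for all $K_1\ge2$, $K_2$ and $M_1$, with $N\ge K_1K_2$. The result is exact for placements that encode files separately. For unrestricted codes, including nonlinear and interactive ones, the lower bound is the upper bound with $M_1/N$ replaced by $M_1/(N-K_2)$.

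\item The saturation threshold lies between $(N-K_2)/4$ and $N/4$ for every $K_1\ge2$. Without overhearing, with one user per relay and a large library, the required fraction approaches one half as $K_1$ grows. Uncoded placement cannot attain $N/4$ when $K_1\ge5$. Our scheme at the threshold splits each file into four symbols before pipelining, for any number of relays.

\item For arbitrary unequal relay caches, we determine, in the same sense, the least server load at which the relays transmit no more than their users require. The cut-set bound is again tight.

\item The achievability results extend to users with caches, on top of any linear second-layer code over a large enough binary extension field. In that case we prove that $N/4$ is sufficient, but not that it is necessary.
\end{itemize}

The converse is a cut-set argument in the style of \cite{MAN}, averaged with Han's inequality \cite{Han}. Maximum-distance-separable placement has been used before, for example in \cite{WU}. The idea that a relay needs only its outgoing coded message, rather than the underlying files, is taken from \cite{Wang}. The new ingredient is the delivery scheme.

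Section~\ref{sec:model} defines the problem and Section~\ref{sec:prelim} recalls the results we use. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:results} states the main results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain the proofs, and Section~\ref{sec:conc} concludes.

\section{Problem Definition}\label{sec:model}
Write $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{a,0\}$. The server holds independent uniform files $W_1,\dots,W_N$ of $F$ bits each. There are $K_1\ge2$ relays with $K_2$ users each, and $N\ge K_1K_2$. We abbreviate $K=K_1$.

In the placement phase, relay $i$ stores an arbitrary function $Z_i$ of the library, of at most $M_1F$ bits. Each user stores an arbitrary function of at most $M_2F$ bits. Here $M_1,M_2\in[0,N]$. The relay placement is \emph{file-wise} if $Z_i=(Z_{i,1},\dots,Z_{i,N})$, where the string $Z_{i,n}$ is a function of $W_n$. It is \emph{uncoded} if $Z_i$ is a fixed subset of the library bits.

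In the delivery phase, each user requests one file and the request vector $\mathbf d$ is announced to all nodes. Delivery takes a finite number of slots. In slot $\ell$, the server broadcasts $R_{0,\ell}F$ bits and relay $i$ broadcasts $R_{i,\ell}F$ bits. These lengths may depend on $\mathbf d$, but not on the file contents. All links are noiseless and do not interfere.
\begin{itemize}
\item The server's string is a function of $\mathbf d$ and the library.
\item The string of relay $i$ is a function of $\mathbf d$, of $Z_i$, and of all strings sent in earlier slots by the server \emph{and by the other relays}.
\item A user decodes from $\mathbf d$, its cache, and the strings of its own relay only.
\end{itemize}
The emphasized words are the only change to the network of \cite{Wang}. Let $P_e$ be the largest error probability over all users and all $\mathbf d$.

\begin{definition}
The server load, the relay load and the transmission delay of a scheme are
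\[
R_1=\max_{\mathbf d}\sum_\ell R_{0,\ell},\qquad
R_2=\max_{\mathbf d}\max_{i\in[K]}\sum_\ell R_{i,\ell},\qquad
T=\max_{\mathbf d}\sum_\ell\max_{0\le i\le K}R_{i,\ell}.
\]
A load pair or a delay is \emph{achievable} if, for every $\delta>0$ and all large $F$, some scheme has $P_e\le\delta$ and exceeds these values and the cache sizes by at most $\delta$. The set of achievable load pairs is $\mathcal R^*$, and the least achievable delay is $T^*$.
\end{definition}

Every scheme satisfies $T\ge\max\{R_1,R_2\}$. When $M_2=0$ and $M_1=N$, the optimal delay is $K_2$. We call this the \emph{full-library delay}.

\section{Preliminary: Single-Layer and Two-Layer Coded Caching}\label{sec:prelim}
Consider one server, one shared link, and $k\le N$ users with caches of $M$ files. Put $t=kM/N$. Let $r_{\mathsf c}(M/N,k)$ equal $(k-t)/(t+1)$ for integer $t$, with linear interpolation in between. We use three known facts.
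\begin{itemize}
\item[(F1)] The rate $r_{\mathsf c}(M/N,k)$ is achieved by uncoded placement and a zero-error delivery that is linear over any finite field \cite{MAN}.
\item[(F2)] No scheme with uncoded placement has a smaller worst-case rate \cite{WTP,YMA1}.
\item[(F3)] Fix $k$ and $t$, with $t\le1$ or $t\ge\lceil(k-3)/2\rceil$. As $N\to\infty$, the optimal rate of unrestricted schemes tends to $r_{\mathsf c}(M/N,k)$ \cite[Lemma 4]{YMA2}.
\end{itemize}

For the two-layer network without overhearing, the concurrent centralized scheme of \cite{Wang} has delay
\[
r_{\mathsf c}(M_2/N,K_2)\,\big(M_1/N+r_{\mathsf c}(M_1/N,K_1)\big)
\]
at integer caching parameters. The second factor equals one at $M_1=(K_1-1)N/K_1$.

Fact (F3) limits what any scheme can do without overhearing. Take $K_2=1$ and $M_2=0$. A relay can decode whatever its user decodes, so the first layer is a single-layer system. For odd $K_1$ and $N\to\infty$, delay one therefore requires $M_1/N\ge(K_1-1)/(2K_1)-o(1)$.

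\section{Motivations and Examples}\label{sec:examples}
Throughout, $\F=\F_{2^b}$ with $2^b\ge K$, and $\alpha_1,\dots,\alpha_K$ are distinct elements of $\F$. A \emph{symbol} is an element of $\F$.

\begin{example}[A quarter of the library]\label{ex:four}
Let $K_2=1$ and $M_2=0$, with any number of relays. View each file as a polynomial with four coefficients. Relay $l$ stores the value of every file at $\alpha_l$, so $M_1=N/4$.

Let $P_k(z)=\sum_{m=0}^3w_{k,m}z^m$ be the file requested at relay $k$. Its quotients $Q_{k,j}$ on division by $(z-\alpha_k)^j$ are
\begin{align*}
Q_{k,1}&=w_{k,3}z^2+(w_{k,2}+\alpha_kw_{k,3})z+(w_{k,1}+\alpha_kw_{k,2}+\alpha_k^2w_{k,3}),\\
Q_{k,2}&=w_{k,3}z+(w_{k,2}+2\alpha_kw_{k,3}),\qquad Q_{k,3}=w_{k,3}.
\end{align*}
The sums $G_j=\sum_kQ_{k,j}$ share their leading coefficient:
\[
G_1=g_1z^2+g_2z+g_3,\qquad G_2=g_1z+g_4,\qquad G_3=g_1 .
\]
The server sends the four symbols $g_1,\dots,g_4$, and the relays proceed as in Table~\ref{tab}.

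Consider the first step. After overhearing $c_{k,0}=P_k(\alpha_k)$, relay $l$ computes
\[
Q_{k,1}(\alpha_l)=\frac{P_k(\alpha_l)-c_{k,0}}{\alpha_l-\alpha_k},\qquad k\ne l.
\]
It subtracts these values from $G_1(\alpha_l)$ and is left with $c_{l,1}=Q_{l,1}(\alpha_l)$. The next two steps repeat this with $G_2$ and $G_3$. The user of relay $l$ finally has $P_l=\sum_jc_{l,j}(z-\alpha_l)^j$.

Every node sends exactly one file's worth of symbols. Pipelining $B$ copies of this procedure gives delay at most $1+3/B$.
\end{example}

\begin{table}[t]
\centering
\caption{Delivery in Example~\ref{ex:four}}\label{tab}
\begin{tabular}{cccc}
\toprule
Slot & Server sends & Relay $l$ computes, for $k\neq l$ & Relay $l$ sends\\
\midrule
1 & $g_1,g_2,g_3,g_4$ & & $c_{l,0}=P_l(\alpha_l)$\\
2 & & $Q_{k,1}(\alpha_l)$ & $c_{l,1}=G_1(\alpha_l)-\sum_{k\ne l}Q_{k,1}(\alpha_l)$\\
3 & & $Q_{k,2}(\alpha_l)$ & $c_{l,2}=G_2(\alpha_l)-\sum_{k\ne l}Q_{k,2}(\alpha_l)$\\
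4 & & $Q_{k,3}(\alpha_l)$ & $c_{l,3}=G_3(\alpha_l)-\sum_{k\ne l}Q_{k,3}(\alpha_l)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[The matching cut]
Let $K_1=2$ in Example~\ref{ex:four}. The two relays must produce eight symbols. They receive four from the server, and together they store four symbols of the two requested files. Nothing is spare, even if they cooperate fully. Example~\ref{ex:four} shows that any number of further relays can be served with the same cache size and the same server load.
\end{example}

Two observations drive the general scheme.
\begin{itemize}
\item Each overheard symbol turns a stored value of one quotient into a value of the next. The same cached symbol thus cancels interference at every step.
\item The sums of successive quotients are linearly dependent, so the server sends only part of their coefficients.
\end{itemize}

\section{Main Results}\label{sec:results}
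For $\mu\ge0$, let $\mathcal C(\mu)$ be the set of pairs $(x,y)$ with $x\ge0$, $y\ge1$ and
\begin{equation}\label{eq:region}
x+(K_1-s)(y-1)\ \ge\ s(1-s\mu)\qquad\text{for all }s\in[K_1].
\end{equation}
The least $y$ with $(y,y)\in\mathcal C(\mu)$ is
\begin{equation}\label{eq:tau}
\tau(\mu)=\max\Big\{1,\ \max_{s\in[K_1]}\frac{K_1-s^2\mu}{K_1-s+1}\Big\}.
\end{equation}

\begin{theorem}[Load region and delay]\label{thm:main}
Consider the network with overhearing relays, $M_2=0$ and $N\ge K_1K_2$. For every $M_1\in[0,N]$,
\begin{gather}
K_2\,\mathcal C\Big(\frac{M_1}{N}\Big)\subseteq\mathcal R^*\subseteq K_2\,\mathcal C\Big(\frac{M_1}{N-K_2}\Big),\label{eq:mainR}\\
K_2\,\tau\Big(\frac{M_1}{N-K_2}\Big)\le T^*\le K_2\,\tau\Big(\frac{M_1}{N}\Big).\label{eq:mainT}
\end{gather}
Among schemes with file-wise relay placement, the load region is exactly $K_2\mathcal C(M_1/N)$ and the optimal delay is exactly $K_2\tau(M_1/N)$.
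\end{theorem}
\begin{proof}
We construct one family of schemes in which the relays send only file symbols, and a second in which the server is silent. Their mixtures fill the region \eqref{eq:region}. The details and the converse are in Section~\ref{sec:proof1}.
\end{proof}

With $K_1$, $K_2$ and $\mu=M_1/N$ fixed, the bounds meet as $N\to\infty$. The optimal delay of unrestricted codes therefore tends to $K_2\tau(\mu)$.

\begin{corollary}[Saturation threshold]\label{cor:thr}
In the setting of Theorem~\ref{thm:main}, the least $M_1$ that achieves the full-library delay lies in $[(N-K_2)/4,\,N/4]$. For file-wise placement it equals $N/4$.
\end{corollary}
\begin{proof}
We have $\tau(\mu)=1$ exactly when $\mu\ge(s-1)/s^2$ for all $s\in[K_1]$. The largest of these values is $1/4$, at $s=2$.
\end{proof}

Next let relay $i$ store $\mu_iN$ files, with arbitrary $\mu_i\in[0,1]$, and write $\mu(S)=\sum_{i\in S}\mu_i$.

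\begin{theorem}[Unequal caches]\label{thm:unequal}
Consider the network with overhearing relays, $M_2=0$ and $N\ge K_1K_2$. Let $R_1^*$ be the least $R_1$ for which $(R_1,K_2)$ is achievable. Then
\[
K_2\max_{S\subseteq[K_1]}|S|\Big(1-\frac{N\mu(S)}{N-K_2}\Big)\ \le\ R_1^*\ \le\ K_2\max_{S\subseteq[K_1]}|S|\big(1-\mu(S)\big).
\]
For file-wise placement the upper bound is exact. With such placement, the full-library delay is achievable if and only if $\mu(S)\ge1-1/|S|$ for every nonempty $S$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

For example, one relay may have no cache at all, provided each of the others stores half of the library. We now return to equal relay caches and allow caches at the users.

\begin{theorem}[Users with caches]\label{thm:users}
Suppose the single-layer network with $K_2$ users, $N$ files and cache size $M_2$ has a zero-error code of rate $r$ whose delivery is linear over $\F$. Then the network with overhearing relays satisfies $T^*\le r\,\tau(M_1/N)$.

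In particular, if $M_1\ge N/4$, then $T^*\le r_{\mathsf c}(M_2/N,K_2)$ for every $M_2$. This delay is optimal among schemes with uncoded user placement. It is optimal among all schemes as $N\to\infty$ when $t=K_2M_2/N$ is fixed and satisfies $t\le1$ or $t\ge\lceil(K_2-3)/2\rceil$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:lift} and Section~\ref{sec:hybrid} below, together with (F1). For optimality, note that the transmissions of one relay form a single-layer delivery to its $K_2$ users. Now apply (F2) or (F3).
\end{proof}

Coding in the relay caches is needed to reach the threshold, however large the library is.

\begin{proposition}\label{prop:uncoded}
Let $M_2=0$ and $\mu=M_1/N\le1/2$. If uncoded relay placement achieves the full-library delay with overhearing, then
\[
(1-\mu)\big(K_1(1-\mu)-1\big)\le(K_1-1)/2 .
\]
Hence $\mu>1/4$ when $K_1\ge5$, and $\mu\ge1-1/\sqrt2-o(1)$ as $K_1\to\infty$.
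\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

\subsection{Reduction to One Vector per Relay}
A \emph{basic scheme} consists of matrices $\mathbf A_l\in\F^{m\times f}$, $l\in[K]$, and a protocol for the following task. The server knows arbitrary vectors $v_1,\dots,v_K\in\F^f$. Relay $l$ knows $\mathbf A_lv_1,\dots,\mathbf A_lv_K$. After finitely many slots of fixed lengths, each $v_k$ must be determined by the transmissions of relay $k$ alone.

If the server sends at most $x$ symbols and each relay at most $y$, the scheme has \emph{profile} $(f,m,x,y)$. Running schemes on disjoint coordinates adds their profiles.

\begin{lemma}\label{lem:lift}
Take a basic scheme with profile $(f,m,x,y)$, $f>0$, and a single-layer code of rate $r$ as in Theorem~\ref{thm:users}. Then a file-wise relay placement with $M_1=Nm/f$ achieves the loads $(rx/f,\,ry/f)$ and the delay $r\max\{x,y\}/f$. The same holds, relay by relay, if the matrices $\mathbf A_l$ have different numbers of rows.
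\end{lemma}
\begin{proof}
Let the single-layer code act on files of $F'$ symbols. Split every file into $f$ parts of this size, which gives sub-libraries $\Lambda_1,\dots,\Lambda_f$. The users apply the single-layer placement to each sub-library. Relay $l$ stores $\sum_i\mathbf A_l(a,i)\Lambda_i$ for each row $a$ of $\mathbf A_l$.

Let $\Gamma_k$ be the linear delivery map for the requests at relay $k$. For each of its $rF'$ output coordinates $h$, put
\[
v_k=\big(\Gamma_k(\Lambda_1)_h,\dots,\Gamma_k(\Lambda_f)_h\big).
\]
By linearity, relay $l$ can compute $\mathbf A_lv_k$ for every $k$. Run the basic scheme once for each $h$. The users of relay $k$ obtain every $\Gamma_k(\Lambda_i)$ and decode their files. Dividing the symbol counts by $fF'$ gives the stated loads.

Suppose this scheme uses $L$ slots. Apply it to $B$ equal segments of the files, starting segment $i$ in slot $i$. There are $B+L-1$ slots, and in each of them a node sends at most $1/B$ of its total load. The delay is at most $(B+L-1)/B$ times the larger load. Let $B\to\infty$.
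\end{proof}

For $M_2=0$ we use the code that sends the $K_2$ requested files, so $r=K_2$. Because achievability allows a slack $\delta$, the lemma also applies to nonnegative real combinations of profiles.

\subsection{The Quotient Scheme}
Let $P_1,\dots,P_K\in\F[z]$ have degree less than $n$. Let $Q_{k,j}$ be the quotient of $P_k$ on division by $(z-\alpha_k)^j$, and define
\[
c_{k,j}=Q_{k,j}(\alpha_k),\qquad G_j=\sum_{k=1}^KQ_{k,j},\qquad 0\le j\le n-1 .
\]
Then $Q_{k,0}=P_k$, $\deg G_j<n-j$, and
\begin{equation}\label{eq:rec}
Q_{k,j}=c_{k,j}+(z-\alpha_k)Q_{k,j+1},\qquad P_k=\sum_{j=0}^{n-1}c_{k,j}(z-\alpha_k)^j ,
\end{equation}
where $Q_{k,n}=0$.

\begin{lemma}\label{lem:stage}
Suppose relay $l$ knows $P_k(\alpha_l)$ and $c_{k,0},\dots,c_{k,j-1}$ for all $k\ne l$. Then it can compute $Q_{k,j}(\alpha_l)$ for all $k\neq l$. Consequently, it can compute either of $c_{l,j}$ and $G_j(\alpha_l)$ from the other.
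\end{lemma}
\begin{proof}
By \eqref{eq:rec}, $Q_{k,i+1}(\alpha_l)=(Q_{k,i}(\alpha_l)-c_{k,i})/(\alpha_l-\alpha_k)$. Apply this for $i=0,\dots,j-1$. Finally, $G_j(\alpha_l)=c_{l,j}+\sum_{k\ne l}Q_{k,j}(\alpha_l)$.
\end{proof}

\begin{lemma}\label{lem:dep}
Let $1\le j\le n-1$ and $\nu_j=(n-2j+1)^+$. For every $i\ge\nu_j$, the coefficient of $z^i$ in $G_j$ is a fixed linear combination of coefficients of $G_1,\dots,G_{j-1}$.
\end{lemma}
\begin{proof}
Write $P_k=\sum_mw_{k,m}z^m$. The quotient $Q_{k,j}$ is the polynomial part of the formal series
\[
P_k(z)(z-\alpha_k)^{-j}=P_k(z)\sum_{u\ge0}\binom{j-1+u}{u}\alpha_k^uz^{-j-u}.
\]
Define $p_{m,u}=\sum_k\alpha_k^uw_{k,m+u}$. For $1\le j'\le m\le n-1$, the coefficient of $z^{m-j'}$ in $G_{j'}$ is therefore
\begin{equation}\label{eq:pascal}
\sum_{u=0}^{n-m-1}\binom{j'-1+u}{u}p_{m,u}.
\end{equation}

Fix $i\ge\nu_j$ and put $m=i+j$. If $m\ge n$, the coefficient in question is zero. Otherwise, $i\ge n-2j+1$ gives $1\le n-m\le j-1<m$. So the expressions \eqref{eq:pascal} with $j'=1,\dots,n-m$ are coefficients of $G_1,\dots,G_{j-1}$.

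These expressions are obtained from $p_{m,0},\dots,p_{m,n-m-1}$ by the square matrix with entries $\binom{a+u}{u}$, $0\le a,u<n-m$. Since $\binom{a+u}{u}=\sum_h\binom ah\binom uh$, this matrix is the product of a unit triangular matrix and its transpose. It is invertible over every field. The expressions thus determine all the $p_{m,u}$, and hence \eqref{eq:pascal} with $j'=j$.
\end{proof}

\begin{lemma}\label{lem:server}
For every $n\ge1$, there is a basic scheme with profile $(n,\,1,\,\lfloor n^2/4\rfloor,\,n)$.
\end{lemma}
\begin{proof}
Identify $v_k$ with $P_k$, and let $\mathbf A_l$ be evaluation at $\alpha_l$. For each $j\ge1$, the server sends the $\nu_j$ lowest coefficients of $G_j$. The total is
\[
(n-1)+(n-3)+\dots=\lfloor n^2/4\rfloor
\]
symbols. By Lemma~\ref{lem:dep} and induction, every relay learns $G_1,\dots,G_{n-1}$.

In stage $0$, relay $l$ broadcasts its stored symbol $c_{l,0}=P_l(\alpha_l)$. In stage $j=1,\dots,n-1$, it has overheard all $c_{k,i}$ with $i<j$. It computes $c_{l,j}$ by Lemma~\ref{lem:stage} and broadcasts it. By \eqref{eq:rec}, these $n$ symbols determine $P_l$.
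\end{proof}

\subsection{The Quotient Scheme Without the Server}
We next let the relays supply the server's symbols. A relay can announce $G_j(\alpha_l)$ whenever it knows $c_{l,j}$ in advance. We arrange this by giving its polynomial a zero of high order at $\alpha_l$.

\begin{lemma}\label{lem:d2d}
For $0\le s\le K-1$, there is a basic scheme with profile
\[
\big(K(2s+1)-s(s+1),\ K,\ 0,\ K(2s+1)\big).
\]
\end{lemma}
\begin{proof}
Put $n=2s+1$ and $j_0=(n-K)^+$. Then $j_0\le s$, and $\nu_j=2(s-j+1)^+$. Choose integers $e_1,\dots,e_K\in\{0,\dots,s\}$ such that
\begin{equation}\label{eq:helpers}
\#\{k:e_k\ge j\}=
\begin{cases}K,&1\le j\le j_0,\\ \nu_j,&j>j_0.\end{cases}
\end{equation}
This is possible because $\nu_j$ is nonincreasing and $\nu_{j_0+1}=2(s-j_0)\le K$. Indeed, if $j_0=0$ then $K>2s$. If $j_0>0$ then $K\le2s$ and $2(s-j_0)=2K-2s-2<K$.

If $j_0>0$, then $Kj_0=(n-j_0)j_0=\sum_{j=1}^{j_0}\nu_j$. So in both cases
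\[
\sum_ke_k=\sum_{j\ge1}\nu_j=s(s+1).
\]

\emph{One round.} Suppose relay $k$ must deliver a polynomial $V_k$ of degree less than $n-e_k$, and relay $l$ knows $V_k(\alpha_l)$ for all $k$. Set
\[
P_k=(z-\alpha_k)^{e_k}V_k .
\]
Relay $l$ can compute every $P_k(\alpha_l)$. All relays know that $c_{k,j}=0$ for $j<e_k$, and relay $k$ knows $c_{k,e_k}=V_k(\alpha_k)$. We maintain the following statement, for $j=j_0,\dots,n-1$:
\begin{quote}
$(\ast_j)$ Every relay knows $G_1,\dots,G_j$ and all $c_{k,i}$ with $i\le j$.
\end{quote}

To obtain $(\ast_{j_0})$, each relay $k$ with $e_k=j_0$ broadcasts $c_{k,j_0}$. If $j_0=0$, this suffices. If $j_0>0$, then all $e_k\ge j_0$, and $Q_{k,j_0}=(z-\alpha_k)^{e_k-j_0}V_k$ has degree less than $n-j_0=K$. Each relay $l$ can evaluate these quotients at $\alpha_l$. It broadcasts $E_0(\alpha_l),\dots,E_{j_0-1}(\alpha_l)$, where
\[
E_u=\sum_k\alpha_k^uQ_{k,j_0}.
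\]
Every relay then interpolates each $E_u$ from its $K$ values. For $1\le j\le j_0$, expanding
\[
G_j=\sum_k(z-\alpha_k)^{j_0-j}Q_{k,j_0}
\]
expresses $G_j$ through $E_0,\dots,E_{j_0-1}$. This proves $(\ast_{j_0})$.

Now let $j>j_0$ and assume $(\ast_{j-1})$. Stage $j$ has two steps.
\begin{enumerate}
\item Each relay $l$ with $e_l\ge j$ knows $c_{l,j}$. It computes $G_j(\alpha_l)$ by Lemma~\ref{lem:stage} and broadcasts it. By \eqref{eq:helpers} there are $\nu_j$ such values. By Lemma~\ref{lem:dep}, the unknown part of $G_j$ has degree less than $\nu_j$. Hence every relay learns $G_j$.
\item Each relay $l$ with $e_l\le j$ obtains $c_{l,j}$ by Lemma~\ref{lem:stage} and broadcasts it.
\end{enumerate}
This proves $(\ast_j)$.

In the whole round, relay $l$ sends $e_l$ values of the polynomials $E_u$ and $G_j$. It also sends the $n-e_l$ symbols $c_{l,e_l},\dots,c_{l,n-1}$, which determine $V_l$. That is $n$ symbols in total.

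\emph{Balancing the rounds.} Split each vector into $K$ polynomials with $n-e_1,\dots,n-e_K$ coefficients. The vector length is $Kn-s(s+1)$. Let $\mathbf A_l$ evaluate all $K$ polynomials at $\alpha_l$. Run $K$ rounds. In round $\sigma$, relay $k$ uses the index $k+\sigma$ modulo $K$, both for its exponent and for the polynomial it delivers. A permutation of the exponents preserves \eqref{eq:helpers}. Every relay delivers all $K$ of its polynomials and sends $Kn$ symbols.
\end{proof}

\subsection{The Hybrid Scheme}\label{sec:hybrid}
Call $(m,y,u)$ \emph{admissible} if, for every $e\in[0,u/K]$, the tuple
\begin{equation}\label{eq:adm}
(y-e,\ m,\ u-Ke,\ y)
\end{equation}
is a nonnegative combination of profiles. It is enough to check $e=0$ and $e=u/K$. Nonnegative combinations of admissible triples are admissible.

By Lemmas~\ref{lem:server} and~\ref{lem:d2d}, the triple
\[
\mathbf a_s=\big(1,\ 2s+1,\ s(s+1)\big)
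\]
is admissible for $0\le s\le K-1$. The triple $\mathbf b=(0,1,K)$ is also admissible. For $e=0$, the server sends each relay its symbol and the relay forwards it. For $e=1$, there is nothing to deliver.

Let $(x,y)\in\mathcal C(\mu)$ with $0\le\mu\le1$, so that $y\ge\mu$. There are two cases.
\begin{itemize}
\item Suppose $y\le(2K-1)\mu$. Choose $s\in[K-1]$ with $(2s-1)\mu\le y\le(2s+1)\mu$. Then a nonnegative combination of $\mathbf a_{s-1}$ and $\mathbf a_s$ has first two coordinates $(\mu,y)$.
\item Suppose $y>(2K-1)\mu$. Put $s=K$ and take $\mu\mathbf a_{K-1}+(y-(2K-1)\mu)\mathbf b$, which also has first two coordinates $(\mu,y)$.
\end{itemize}
In each case, the two triples used satisfy $u=sy-s^2m$. Hence $(\mu,y,u)$ is admissible with $u=sy-s^2\mu$.

Inequality \eqref{eq:region} for this $s$ reads $u\le x+K(y-1)$. Take $e=\min\{y-1,u/K\}$ in \eqref{eq:adm}. The vector length is $y-e\ge1$, and the server sends $u-Ke\le x$ symbols.

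By Lemma~\ref{lem:lift}, the loads $(rx,ry)$ and the delay $r\max\{x,y\}$ are achievable with $M_1=\mu N$. Taking $r=K_2$ proves the achievability part of Theorem~\ref{thm:main}. Taking $x=y=\tau(\mu)$ with general $r$ proves the upper bound of Theorem~\ref{thm:users}.

\subsection{Converse}\label{sec:converse}
We allow unequal cache sizes $\mu_iN$, since the same argument serves Theorem~\ref{thm:unequal}. Let $M_2=0$ and fix any scheme. Put $\eta=K_1K_2(1/F+P_e)$.

Fix a set $S$ of $s\ge1$ relays and a set $\mathcal A$ of $sK_2$ files. If $s<K$, let $\mathcal B$ be a set of $K_2$ other files. If $s=K$, let $\mathcal B=\emptyset$. The users of the relays in $S$ request the distinct files in $\mathcal A$. The users of each remaining relay request the distinct files in $\mathcal B$. Let $X$ and $Y_i$ denote everything sent by the server and by relay $i$.

Each user decodes from the transmissions of its own relay. Fano's inequality therefore gives $R_2\ge K_2-\eta$ and
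\[
H(W_{\mathcal A}\mid Y_S)\le sK_2(1+P_eF).
\]
For $l\notin S$ it also gives
\[
H(Y_l\mid W_{\mathcal B})=H(Y_l)-H(W_{\mathcal B})+H(W_{\mathcal B}\mid Y_l)\le(R_2-K_2)F+K_2(1+P_eF).
\]
By induction over the slots, $Y_S$ is a function of $(Z_S,X,Y_{S^c})$. Hence
\begin{align}
H(W_{\mathcal A}\mid Z_S,W_{\mathcal B})
&\le H(X)+\sum_{l\notin S}H(Y_l\mid W_{\mathcal B})+H(W_{\mathcal A}\mid Y_S)\nonumber\\
&\le\big(R_1+(K-s)(R_2-K_2)+\eta\big)F.\label{eq:cut}
\end{align}

Keep $\mathcal B$ fixed and average over $\mathcal A$. Han's inequality \cite{Han} states that, among $N'$ random variables, the average conditional entropy of an $a$-subset is at least $a/N'$ times the conditional entropy of all of them. With $N'=N-|\mathcal B|$, the average of the left side of \eqref{eq:cut} is at least
\[
\frac{sK_2}{N'}\,H(W_{\mathcal B^c}\mid Z_S,W_{\mathcal B})\ge\frac{sK_2}{N'}\big(N'-N\mu(S)\big)F .
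\]
Since $N'\ge N-K_2$, letting $\eta\to0$ shows that every achievable pair satisfies
\begin{equation}\label{eq:conv}
R_1+(K-s)(R_2-K_2)\ge sK_2\Big(1-\frac{N\mu(S)}{N-K_2}\Big).
\end{equation}

For file-wise placement, the left side of \eqref{eq:cut} equals $\sum_{n\in\mathcal A}H(W_n\mid (Z_{i,n})_{i\in S})$, whatever $\mathcal B$ is. Averaging over all $\mathcal A\subseteq[N]$ of size $sK_2$ gives at least $sK_2(1-\mu(S))F$. So \eqref{eq:conv} then holds with $N$ in place of $N-K_2$.

Setting $\mu_i=M_1/N$ gives the outer bounds on the load region. The delay bounds follow from $T\ge\max\{R_1,R_2\}$. This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:unequal}}\label{sec:proof2}
The lower bounds are \eqref{eq:conv} and its file-wise version with $R_2=K_2$. For achievability, we first handle relays without caches and then split arbitrary caches into layers.

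\subsection{Relays Without Caches}
\begin{lemma}\label{lem:zero}
Let $0\le a\le K-1$ and $n\ge a+1$. There is a basic scheme for vectors of length $n$ with the following properties. Relays $1,\dots,a$ store nothing, and every other relay stores one symbol per vector. Each relay sends $n$ symbols, and the server sends $an+\lfloor(n-a)^2/4\rfloor$ symbols.
\end{lemma}
\begin{proof}
Relay $l>a$ knows $P_k(\alpha_l)$ for all $k\in[K]$. Form the sums $G_j$ over the relays $k>a$ only. The server sends the polynomials $P_j+G_j$ for $j=1,\dots,a$, which takes $an$ symbols.

Relay $l>a$ evaluates $P_j+G_j$ at $\alpha_l$ and subtracts its stored value $P_j(\alpha_l)$. It thus knows $G_1(\alpha_l),\dots,G_a(\alpha_l)$. By Lemma~\ref{lem:stage}, the relays $l>a$ can successively broadcast $c_{l,0},\dots,c_{l,a-1}$ and then compute $c_{l,a}$.

At this point each relay $l>a$ knows $Q_{k,a}(\alpha_l)$ for every $k>a$, including $k=l$. These quotients have $n-a$ coefficients. Apply Lemma~\ref{lem:server} to them. It takes $\lfloor(n-a)^2/4\rfloor$ server symbols, and relay $l$ broadcasts $c_{l,a},\dots,c_{l,n-1}$.

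Each relay $j\le a$ has now overheard every $P_k$ with $k>a$. It computes $G_j$, recovers $P_j$ from $P_j+G_j$, and broadcasts $P_j$.
\end{proof}

Call this the $(a,n)$ scheme. Direct substitution shows that
\begin{equation}\label{eq:linear}
an+\lfloor(n-a)^2/4\rfloor=s(n+a-s)\qquad\text{when } n=2s-a\pm1 .
\end{equation}

\subsection{Layering the Caches}
Order the relays so that $\mu_1\le\dots\le\mu_K$. Put $\mu_0=0$ and $m_s=\mu_1+\dots+\mu_s$. Choose $s\in[K]$ to maximize $s(1-m_s)$. This maximum equals $\max_S|S|(1-\mu(S))$.

Comparing $s$ with $s-1$ and with $s+1$ gives
\begin{equation}\label{eq:bracket}
m_s+(s-1)\mu_s\le1,\qquad\text{and, if }s<K,\qquad1\le m_s+(s+1)\mu_{s+1}.
\end{equation}
For $s=1$, the first inequality is just $\mu_1\le1$.

For $a=0,\dots,s-1$, let $\beta_a=\mu_{a+1}-\mu_a$. Then
\[
\sum_{a<s}\beta_a=\mu_s,\qquad\sum_{a<s}\beta_a(s-a)=m_s .
\]
Give total weight $\beta_a$ to a mixture of the $(a,2s-a-1)$ and $(a,2s-a+1)$ schemes. Both exist, because $2s-a-1\ge a+1$. Relay $i$ uses memory $\mu_{\min\{i,s\}}$ for these mixtures.

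By adjusting the mixtures, the total vector length $f$ can be made any number in
\[
[\,m_s+(s-1)\mu_s,\ \ m_s+(s+1)\mu_s\,].
\]
By \eqref{eq:linear}, the server then sends $s(f-m_s)$ symbols. Choose $f=\min\{1,\,m_s+(s+1)\mu_s\}$, which lies in this interval by \eqref{eq:bracket}.

A length $\gamma=1-f$ remains, and we deliver it with $s\gamma$ server symbols.
\begin{itemize}
\item If $s=K$, the server sends this part to each relay separately.
\item If $s<K$, we use the $(s,s+1)$ scheme with weight $\gamma/(s+1)$. It needs memory only at the relays $i>s$. By \eqref{eq:bracket}, the amount $\gamma/(s+1)$ is at most $\mu_{s+1}-\mu_s$, so it is available.
\end{itemize}

In total, the vector length is one, each relay sends one symbol, and the server sends $s(1-m_s)$ symbols. Lemma~\ref{lem:lift} with $r=K_2$ gives the upper bound on $R_1^*$. It also gives the delay $K_2$ whenever $\max_S|S|(1-\mu(S))\le1$. Conversely, delay $K_2$ forces $R_1,R_2\le K_2$, so for file-wise placement this condition is necessary. This completes the proof.

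\section{Conclusions}\label{sec:conc}
When the relays overhear one another and the users have no caches, the cut-set bound gives the optimal delay and the load region of the two-layer network. The statement is exact for file-wise placement and asymptotically exact in $N$ for all codes. In these cases relay memory saturates at a quarter of the library, for every number of relays from two upward.

Three questions remain open. For finite $N$, coding across files may help within the gap between $N$ and $N-K_2$. With user caches, we have no matching converse below $M_1=N/4$. Finally, our schemes require every relay to hear all the others, and we do not know the optimal delay when only some pairs are within range.

\appendices
\section{Proof of Proposition~\ref{prop:uncoded}}\label{app}
Apply \eqref{eq:cut} with $s=2$, and with $R_1$ and $R_2$ tending to at most $K_2$. For uncoded placement, its left side is the number of bits of the files in $\mathcal A$ that neither relay in $S$ stores.

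Let $h$ be the number of relays that store a uniformly random library bit. Averaging over $S$ and $\mathcal A$ gives
\[
2K_2\,\frac{\mathbb E[(K-h)(K-h-1)]}{K(K-1)}\le K_2+o(1).
\]
The function $(K-h)(K-h-1)$ is convex, and it is decreasing for $h\le K-\tfrac12$. Also $\mathbb E[h]\le K\mu+o(1)$ and $\mu\le1/2$. Jensen's inequality yields
\[
(1-\mu)\big(K(1-\mu)-1\big)\le(K-1)/2 .
\]
The left side is decreasing in $\mu$ on $[0,1/2]$. At $\mu=1/4$ it equals $(9K-12)/16$, which exceeds $(K-1)/2$ when $K\ge5$. Dividing by $K$ and letting $K\to\infty$ gives $(1-\mu)^2\le1/2+o(1)$.

\end{document}
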